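\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{parskip,mathtools,amsmath,amsthm,amssymb,geometry,babel}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IH}{\mathbb{H}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\dd}{\,\textup{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Sharp Gaussian Moment Comparison for Lee-Yang Random Variables and the Voting Margins of Arbitrary Ferromagnetic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
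\maketitle

\begin{abstract}
\noindent The voting margin, or magnetisation, of a Curie-Weiss model has Gaussian moments in the limit of a large population at high temperature. We show that this limit is extremal among all ferromagnetic models. If $Y$ is a random variable with the Lee-Yang property and $G$ is standard normal, then $\|Y\|_p/\|G\|_p$ is non-increasing in the real variable $p\geq2$. This gives the optimal comparison of any two moments of order at least two of the magnetisation, on every finite network and at every temperature. For even integers the result is due to Newman (1975) and to Havrilla, Nayar, and Tkocz. The usual tools for other exponents require independence. We replace them by potential theory on a comb domain determined by the characteristic function, which yields a sharp entropy inequality at $p=2$. As an application, we give weights for a two-tier voting system with interacting groups which depend only on second moments, and we bound their democracy deficit uniformly in the couplings and the population sizes.
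\end{abstract}

\textbf{MSC 2020}: 60E15, 82B20, 30D15, 91B12

\textbf{Keywords}: Ising model, Curie-Weiss model, Lee-Yang theorem, Khintchine inequality, Laguerre-P\'olya class, Two-tier voting systems, Optimal weights

\section{Introduction}

A ferromagnetic model describes binary variables that prefer to agree with each other. In physics the variables are spins and their sum is the magnetisation. In the social sciences they are votes, and their sum $S$ is the voting margin. The Curie-Weiss model is the special case in which all pairs interact equally strongly, and there the moments of $S$ can be calculated in the limit of a large population.

Ballesteros, Naumkin, and Toth \cite{BNT} use these limits to estimate the coupling parameters and the optimal weights of a two-tier voting system. The sufficient statistic estimates $\IE S^2$, whereas the optimal weight of a group is $\IE|S|$, so their method rests on passing from one moment of $S$ to another. At high temperature the conversion factors are those of a normal distribution. The method needs a large population, a temperature away from the critical one, and a complete interaction graph. It is natural to ask which relations between the moments of $S$ survive when all three assumptions are dropped.

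For independent voters, this is the question of the best constants in Khintchine's inequality $\|S\|_p\leq C_{p,q}\|S\|_q$. Haagerup \cite{Haa} proved that the constant is Gaussian for $q=2$ and all real $p\geq2$, the range $2<p<3$ being the difficult one. The same was shown for even $p$ and $q$ by Nayar and Oleszkiewicz \cite{NO}, and for $q=4$ by Bara\'nski, Murawski, Nayar, and Oleszkiewicz \cite{BMNO}; see \cite{GQ} for recent refinements.

Much less is known for interacting voters. Newman \cite{New1,New2} deduced from the Lee-Yang theorem \cite{LY} that the Gaussian constant holds for $q=2$ and even $p$. Havrilla, Nayar, and Tkocz \cite{HNT} extended this to all pairs of even integers. They also treated $q=2$ and real $p\geq3$ for a subclass of distributions whose characteristic function has a large Gaussian factor. This subclass contains no finite spin system. The recent stability estimates of Ch\'avez and Sheng \cite{CS} again concern even exponents. The reason for the restriction is that even moments are Taylor coefficients of the characteristic function, while all other moments depend on its oscillations along the whole real line. Haagerup controls these oscillations by factorising the characteristic function into cosines, which requires independence.

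Our main results are Proposition \ref{prop:entropy} and Theorem \ref{thm:main}. The theorem states that the Gaussian constant holds for all real $p\geq q\geq2$ and all random variables with the Lee-Yang property. The proposition is its infinitesimal form at $p=q=2$, and its proof contains the main new idea. The logarithm of the characteristic function is a conformal map onto a half-plane with horizontal slits, one for each oscillation. Such comb representations are classical (see \cite{EY}). We show that the imaginary part of the inverse map is monotone in the direction of the slits. This allows us to bound all the oscillations at once by a potential adapted to the sum of two independent signs.

Section \ref{sec:model} defines the models, and Section \ref{sec:results} states the results, which are proved in Section \ref{sec:proofs}. Section \ref{sec:weights} applies them to two-tier voting systems. The classical facts we rely on are stated in the Appendix.

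\section{\label{sec:model}Ferromagnetic Models and the Lee-Yang Property}

\begin{defn}
\label{def:model}Let $N\in\IN$, and let $J_{ij}\geq0$ and $h_i\geq0$. The \emph{ferromagnetic model} with these parameters is the distribution on $\{-1,1\}^N$ given by
\[
\IP(X_1=x_1,\ldots,X_N=x_N)\coloneqq Z^{-1}\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i\Big),
\]
where $Z$ normalises the measure. A \emph{voting margin} is a sum $S=\sum_ia_iX_i$ with coefficients $a_i\geq0$ which are not all zero.
\end{defn}

The Curie-Weiss model corresponds to $J_{ij}=\beta/N$, $h_i=0$, and $a_i=1$. The following notion is due to Newman \cite{New1}.

\begin{defn}
A real random variable $Y$ has the \emph{Lee-Yang property}, or is of \emph{type} $\mathcal L$, if $z\mapsto\IE e^{zY}$ is an even entire function, bounded in modulus by $Ce^{C|z|^2}$ for some $C$, all of whose zeros are purely imaginary. We exclude the case $Y=0$.
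\end{defn}

If $S$ is a voting margin and $\varepsilon$ is an independent uniform sign, then $\varepsilon S$ is of type $\mathcal L$ by Theorem \ref{thm:LY}. Other examples are the zero-field magnetisation of $\varphi^4$ ferromagnets \cite{SG} and its components in classical XY and Heisenberg ferromagnets \cite{DN}.

\begin{notation}
We write $\|Y\|_p\coloneqq(\IE|Y|^p)^{1/p}$ and $x_\pm\coloneqq\max\{\pm x,0\}$. The variable $G$ is standard normal, $\IH$ is the open upper half-plane, $\gamma$ is Euler's constant, and $\psi\coloneqq\Gamma'/\Gamma$. We set
\[
\Lambda\coloneqq\exp\left(\IE\,G^2\ln G^2\right)=\tfrac12e^{2-\gamma}=2.074\ldots
\]
\end{notation}

\section{\label{sec:results}Main Results of the Article}

\begin{prop}
\label{prop:entropy}Let $Y$ be of type $\mathcal L$ with $\IE Y^2=1$.
\begin{enumerate}
\item We have $\IE\,Y^2\ln Y^2\leq\IE\,G^2\ln G^2$.
\item For all $0<q\leq2$, we have $\|Y\|_q\geq\Lambda^{1/2-1/q}$. In particular, $\IE|Y|>0.694$.
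\end{enumerate}
\end{prop}

\begin{thm}
\label{thm:main}The following hold.
\begin{enumerate}
\item If $Y$ is of type $\mathcal L$ and not normally distributed, then $p\mapsto\|Y\|_p/\|G\|_p$ is strictly decreasing on $[2,\infty)$.
\item Every voting margin $S$ of every ferromagnetic model satisfies
\[
\|S\|_p\leq\frac{\|G\|_p}{\|G\|_q}\,\|S\|_q\qquad\text{for all real }p\geq q\geq2,
\]
and the constant is optimal for each pair $p,q$.
\item Let $\boldsymbol Y$ be a rotation invariant random vector in $\IR^d$ whose first coordinate is of type $\mathcal L$, and let $\boldsymbol G$ be a standard normal vector in $\IR^d$. Then $(\IE|\boldsymbol Y|^p/\IE|\boldsymbol G|^p)^{1/p}$ is non-increasing in $p\geq2$.
\end{enumerate}
\end{thm}

\begin{rem}
For $J=0$ and $h=0$, statement 2 contains the results on independent signs from \cite{Haa,NO,BMNO} quoted above, none of which is used in the proof. Statement 3 applies to the length of the magnetisation vector in the XY and Heisenberg models.

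Some restriction on $q$ is necessary. The sum of two independent signs has $\|S\|_q/\|S\|_2=2^{1/2-1/q}$, which is less than $\|G\|_q$ for $q<1.847$. The same example shows that $\Lambda$ in statement 2 of Proposition \ref{prop:entropy} cannot be replaced by a number smaller than 2. We do not determine the optimal constants for $q<2$.
\end{rem}

\section{\label{sec:proofs}Proofs of Proposition \ref{prop:entropy} and Theorem \ref{thm:main}}

\subsection{The Characteristic Function}

Throughout this section, $Y$ is of type $\mathcal L$ and $\IE Y^2=1$. By Theorem \ref{thm:LY},
\begin{equation}
\Phi(v)\coloneqq\IE\cos\big(\sqrt{2v}\,Y\big)=e^{-bv}\prod_{j\geq1}(1-\alpha_jv),\qquad v\geq0,\label{eq:Phi}
\end{equation}
where $b\geq0$, $\alpha_1\geq\alpha_2\geq\cdots\geq0$, and $b+\sum_j\alpha_j=1$. Clearly, $|\Phi|\leq1$. Comparing second derivatives at 0 gives
\[
s\coloneqq\sum_j\alpha_j^2=1-\tfrac13\IE Y^4\leq\tfrac23 .
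\]
If $s=0$, then $Y$ is normal and there is nothing to prove, so we assume $s>0$. We define
\[
\nu(v)\coloneqq\#\{j\mid\alpha_jv>1\},\qquad\Phi_0\coloneqq\Phi\,\II_{[0,1/\alpha_1]},\qquad I\coloneqq\int_0^\infty\frac{e^{-v}-\Phi_0(v)}{v^2}\dd v .
\]
Jensen's inequality gives $\sum_j\alpha_j^k\geq s^{k-1}$ for $k\geq2$. Expanding $\ln\Phi$ in a power series, and noting $s\leq\alpha_1$, we obtain
\begin{equation}
\Phi_0(v)\leq(1-sv)_+^{1/s}\leq e^{-v}.\label{eq:first}
\end{equation}

Let $Y^*$ have the density $t\mapsto\IE\,Y\II_{\{Y>t\}}$, i.e.\ the zero-bias distribution of \cite{GR}. Then $\IE\,Yf(Y)=\IE f'(Y^*)$ for smooth $f$ of at most exponential growth. In particular, $\IE e^{zY^*}=z^{-1}\frac{\textup d}{\textup dz}\IE e^{zY}$. The function $\IE e^{zY}$ is a locally uniform limit of even polynomials with imaginary zeros, so the theorems of Rolle and Hurwitz show that $Y^*$ is of type $\mathcal L$. It satisfies
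\[
\IE\cos\big(\sqrt{2v}\,Y^*\big)=-\Phi'(v),\qquad\IE(Y^*)^2=1-s,\qquad\IE|Y|^{p+2}=(p+1)\,\IE|Y^*|^p.
\]
We set $R(a)\coloneqq\IE|Y|^{2a}/\IE|G|^{2a}$ and define $R^*$ in the same way for $Y^*$. Then $R(1+a)=R^*(a)$. For $0<r<1$, we have
\begin{equation}
R(1+r)=\frac r{\Gamma(1-r)}\int_0^\infty\frac{1+\Phi'(v)}{v^{1+r}}\dd v=1+\frac{r(1+r)}{\Gamma(1-r)}\int_0^\infty\frac{\Phi(v)-e^{-v}}{v^{2+r}}\dd v.\label{eq:moment}
\end{equation}
Indeed, by scaling the first integral is a constant multiple of $\IE|Y^*|^{2r}$, and the normal case determines the constant. The second equality is an integration by parts. Letting $r\searrow0$ yields
\begin{equation}
\IE\,Y^2\ln Y^2-\IE\,G^2\ln G^2=R'(1)=\int_{1/\alpha_1}^\infty\frac{\Phi(v)}{v^2}\dd v-I.\label{eq:entropy}
\end{equation}

The next lemma refines the argument behind Sz\'asz's inequality for polynomials with real zeros (see \cite{Kne}).

\begin{lem}
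\label{lem:size}Let $\bar s\coloneqq\min\{s,1/3\}$.
\begin{enumerate}
\item If $\nu(v)=2k$ for some $k\in\IN$ and $\Phi(v)\geq1/5$, then $s\geq2/(9k)$.
\item If $\nu(v)\geq3$, then $|\Phi(v)|\leq\min\{1,(\bar sv/2)^6\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Assume $\Phi(v)\neq0$. Put $\nu\coloneqq\nu(v)$, $B\coloneqq\alpha_1+\cdots+\alpha_\nu$, and $x\coloneqq Bv/\nu>1$. Then $s\geq B^2/\nu$. We apply the inequality of arithmetic and geometric means to the first $\nu$ factors of the product in \eqref{eq:Phi}, and $1-t\leq e^{-t}$ to the others:
\begin{equation}
\ln|\Phi(v)|\leq-(1-B)v+\nu\ln(x-1)=-v+\nu\big(x+\ln(x-1)\big).\label{eq:AMGM}
\end{equation}
If $\nu\geq2$ and $B<2/3$, then $v>3\nu x/2$, and
\[
\ln|\Phi(v)|\leq\nu\big(\ln(x-1)-x/2\big)\leq2\ln2-3<-\ln5.
\]
So $B\geq2/3$ in the situation of statement 1, which proves it.

Let $t\coloneqq sv/2\leq1$. From $\nu x^2\leq sv^2$ we get $v\geq\nu x^2/(2t)$. The function $x+\ln(x-1)-x^2/(2t)$ has its maximum at $x=1+t$, where it equals $\ln t-(1/t-t)/2\leq2\ln t$. Hence $|\Phi(v)|\leq t^{2\nu}$, and statement 2 follows for $s\leq1/3$. If $s>1/3$, we only need to consider $v\leq6$. Then \eqref{eq:AMGM} gives $|\Phi(v)|\leq(x-1)^\nu\leq(v/3-1)^3\leq(v/6)^6$.
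\end{proof}

\begin{lem}
\label{lem:critical}The function $\Phi'$ has a smallest positive zero $v_*$, and
\[
v_*\geq1/\alpha_1,\qquad v_*\geq2,\qquad(1-s)v_*\geq\pi^2/8.
\]
Moreover, $\Phi(v_*)\leq0$, and $\Phi(v)\geq\Phi(v_*)$ whenever $\nu(v)\leq2$.
\end{lem}

\begin{proof}
We have $\Phi'<0$ on $[0,1/\alpha_1)$. If $\alpha_2>0$, Rolle's theorem gives $v_*\in[1/\alpha_1,1/\alpha_2]$. If $\alpha_2=0$, then $b>0$ because $\Phi$ is bounded, and $v_*=1/\alpha_1+1/b$. The last assertion follows since $\ln|\Phi|$ is concave where $\nu=1$, and $\Phi\geq0$ where $\nu$ is even.

The bound $v_*\geq2$ is clear if $\alpha_1\leq1/2$. Otherwise $1/\alpha_1$ is a simple zero of $\Phi$, and for $1/\alpha_1<v<2$,
\[
\frac{\Phi'(v)}{\Phi(v)}\geq\frac{\alpha_1}{\alpha_1v-1}-\frac{1-\alpha_1}{1-(1-\alpha_1)v}=\frac{1-2\alpha_1(1-\alpha_1)v}{(\alpha_1v-1)(1-(1-\alpha_1)v)}>0.
\]
Finally, $\varphi(t)\coloneqq\IE\cos(tY^*)$ satisfies $(\varphi')^2\leq(1-s)(1-\varphi^2)$ by the Cauchy-Schwarz inequality. Thus $\arccos\varphi(t)\leq t\sqrt{1-s}$. Setting $t=\sqrt{2v_*}$ gives the remaining bound.
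\end{proof}

\subsection{The Comb Domain}

Using principal logarithms, we define the holomorphic map
\[
F:\IH\to\IH,\qquad F(\zeta)\coloneqq-\frac b\zeta+\sum_j\ln\Big(1-\frac{\alpha_j}\zeta\Big).
\]
We have $F(\zeta)=-1/\zeta+O(|\zeta|^{-2})$ at infinity. The map extends analytically across every real point other than 0 and the $\alpha_j$. Its boundary values are positive on $(-\infty,0)$, and
\[
F(1/v)=\ln|\Phi(v)|+i\pi\nu(v),\qquad v>0.
\]
Let $\rho$ be the image under $F$ of Lebesgue measure on $(0,\alpha_1)$, so that
\[
\int f\dd\rho=\int_{1/\alpha_1}^\infty f\big(\ln|\Phi(v)|+i\pi\nu(v)\big)\frac{\textup dv}{v^2}.
\]
Since $|\Phi|\leq1$, this finite measure is carried by the rays $C_m\coloneqq\{x+i\pi m\mid x\leq0\}$, $m\in\IN$. From now on, $z=x+iy$.

\begin{lem}
\label{lem:u}The map $F$ is injective. Let $u\coloneqq\Im F^{-1}$ on $\Omega\coloneqq F(\IH)$ and $u\coloneqq0$ on $\IH\setminus\Omega$. Then $u$ is continuous, and $x\mapsto u(x+iy)$ is non-decreasing on $(-\infty,0]$ for each $y>0$.
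\end{lem}

\begin{proof}
The derivative of $\zeta\mapsto F(-1/\zeta)$ is $b+\sum_j\alpha_j/(1+\alpha_j\zeta)$. Its imaginary part is negative on the convex set $\IH$, which gives injectivity. If points $z_n\in\Omega$ converge to a point of $\IH\setminus\Omega$, then the sequence $F^{-1}(z_n)$ is bounded and has no limit point in $\IH$. So $u(z_n)\to0$, and $u$ is continuous.

From $F'(\zeta)=b/\zeta^2+\sum_j\big(1/(\zeta-\alpha_j)-1/\zeta\big)$ and $1-1/t\leq\ln t$, we obtain
\[
\Im F'(\zeta)=\frac{\Im\zeta}{|\zeta|^2}\Big[-2\Re\frac b\zeta+\sum_j\Big(1-\Big|1-\frac{\alpha_j}\zeta\Big|^{-2}\Big)\Big]\leq\frac{2\Im\zeta}{|\zeta|^2}\Re F(\zeta).
\]
Therefore $\partial_xu=\Im(1/F')\geq0$ on $\Omega\cap\{x\leq0\}$. As we move to the right from a point where $u>0$, the function $u$ does not decrease while $x\leq0$, and in particular we do not leave $\Omega$. This proves the monotonicity.
\end{proof}

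We will use two harmonic functions and the Green function of $\IH$:
\[
\theta(z)\coloneqq1-\frac{\arg z}\pi,\qquad V(z)\coloneqq\int_0^\infty\theta(z+t)e^{-t}\dd t,\qquad g(z,z_0)\coloneqq\frac1{2\pi}\ln\Big|\frac{z-\bar z_0}{z-z_0}\Big|.
\]
The boundary values of $V$ are $\min\{1,e^x\}$. By Theorem \ref{thm:harmonic}, $0\leq\partial_x\theta\leq\theta/y$, and hence
\begin{equation}
\theta(z)\geq\tfrac12e^{x/2}\qquad\text{for }x\leq0,\ y\geq\pi.\label{eq:theta}
\end{equation}
The following identities are in the spirit of Boole's lemma on the distribution of a Hilbert transform.

\begin{lem}
\label{lem:identities}For all $z_0\in\IH$,
\[
\int\theta\dd\rho=\frac s2,\qquad\int V\dd\rho=I,\qquad\int g(z,z_0)\,\rho(\textup dz)=\Im(-1/z_0)-u(z_0).
\]
\end{lem}

\begin{proof}
Let $t>0$, and let $v_t<1/\alpha_1$ solve $\Phi(v_t)=e^{-t}$. The bounded harmonic function $h(\zeta)\coloneqq1-\theta(F(\zeta)+t)$ satisfies $\pi\eta\,h(i\eta)\to1/t$ as $\eta\to\infty$. By Theorem \ref{thm:harmonic}, its boundary values have integral $1/t$. They equal 1 on $(\alpha_1,1/v_t)$ and vanish outside $[0,1/v_t]$. It follows that
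\[
\int\theta(z+t)\,\rho(\textup dz)=\frac1{v_t}-\frac1t.
\]
Since $t=v_t+sv_t^2/2+O(v_t^3)$, the limit $t\searrow0$ gives the first identity. By \eqref{eq:first}, the right hand side is the length of the set $\{\zeta>0\mid\Phi_0(1/\zeta)<e^{-t}\leq e^{-1/\zeta}\}$. Integrating against $e^{-t}\dd t$ gives the second identity.

Now let $h(\zeta)\coloneqq g(F(\zeta),z_0)-g(\zeta,F^{-1}(z_0))$, where the second term is omitted if $z_0\notin\Omega$. This function is harmonic because $F$ is injective, and non-negative by the Schwarz-Pick lemma. It extends continuously to the real line, except possibly at 0 and at the solutions of $F(\zeta)=z_0$. There are at most two such solutions, since $\ln|\Phi|$ is strictly concave wherever $\nu$ is constant, and near them $h$ grows only logarithmically. As $\eta\searrow0$, we have $\Re F(i\eta)\to\infty$ and so $h(i\eta)\to0$. Hence the measure representing $h$ in Theorem \ref{thm:harmonic} has no atoms, and it has the density $g(F(\zeta),z_0)\II_{(0,\alpha_1)}(\zeta)$. Its total mass is $\lim_{\eta\to\infty}\pi\eta\,h(i\eta)=\Im(-1/z_0)-u(z_0)$.
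\end{proof}

\subsection{A Potential Adapted to Two Independent Signs}

Let $\Xi$ be a random variable with density $\frac2\pi e^{-\xi/2}\sqrt{1-e^{-\xi}}$ on $(0,\infty)$. This is the image of $\frac1\pi(1-\cos t)\dd t$ on $(0,\pi)$ under $\xi=-2\ln\cos(t/2)$. The variable $e^{-\Xi}$ has the beta distribution with parameters $1/2$ and $3/2$, and
\begin{equation}
\IE\,\Xi=1+2\ln2,\qquad\IE(x+\Xi)_+\leq\tfrac8\pi e^{x/2}\quad\text{for }x\leq0.\label{eq:Xi}
\end{equation}
For $k\in\IN$, we define a signed measure $\mu_k$ on the ray $C_{2k}$ by
\[
\int f\dd\mu_k\coloneqq\int_0^\pi f\big(2\ln\cos(t/2)+2\pi ik\big)\cos t\dd t.
\]
This integral is non-negative if $f$ is bounded and non-decreasing along the ray. If $f$ has a bounded derivative along the ray, an integration by parts shows that the integral equals $\pi\,\IE\,\partial_xf(-\Xi+2\pi ik)$. We set
\[
D_k(z)\coloneqq\int g(z,z_0)\,\mu_k(\textup dz_0),\qquad A_k\coloneqq\int\Im(-1/z_0)\,\mu_k(\textup dz_0).
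\]
The function $D_k$ is continuous on $\IH$, because the density of $\mu_k$ on the ray decays exponentially and has only an inverse square root singularity at the tip. Lemmas \ref{lem:u} and \ref{lem:identities} give the central inequality
\begin{equation}
\int D_k\dd\rho=A_k-\int u\dd\mu_k\leq A_k.\label{eq:dipole}
\end{equation}

Put $\kappa(a,t)\coloneqq a/(a^2+t^2)$ and $\omega_k(z)\coloneqq\IE\,\kappa(x+\Xi,y-2\pi k)$ for $k\in\IZ$. The derivative formula for $\mu_k$ gives $D_k=(\omega_k-\omega_{-k})/2$ for $y\neq2\pi k$. By Lemma \ref{lem:series}, for $y\notin2\pi\IZ$,
\begin{equation}
W(z)\coloneqq\Re\frac1{1+\sqrt{1-e^{-z}}}=\frac14+\frac12\sum_{k\in\IZ}\omega_k(z).\label{eq:W}
\end{equation}
The function $W$ extends continuously to the plane, with values in $[0,1]$. It equals $e^x$ on $(-\infty,0]$ and on every even ray $C_{2k}$.

In the sum in \eqref{eq:W}, the absolute values of the terms with $|y-2\pi k|\geq\pi$ add up to at most $1/2$, again by Lemma \ref{lem:series}. There is at most one other term, and it is bounded because $W$ is. So $\sum_k|D_k|$ is bounded on $\IH$, and we may integrate sums of the $D_k$ term by term. These series also converge locally uniformly, as their terms are locally $O(k^{-2})$. For $K\in\IN\cup\{\infty\}$, we have
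\begin{equation}
W-\sum_{1\leq k<K}D_k=\frac14+\frac12\sum_{k\leq0\text{ or }k\geq K}\omega_k+\frac12\sum_{1\leq k<K}\omega_{-k}.\label{eq:swap}
\end{equation}
By continuity, this also holds on the lines $y=2\pi j$ with $1\leq j<K$.

\begin{lem}
\label{lem:H}We have $V+\sum_{k\geq1}D_k=W+H$, where $0.442\,\theta\leq H\leq\theta/2$ for $y\geq\pi$.
\end{lem}

\begin{proof}
By \eqref{eq:swap} with $K=\infty$, the bounded function $W-\sum_{k\geq1}D_k$ is harmonic on $\IH$. Its boundary values are those of $W$. So it equals $V-H$, where $H$ is the Poisson integral of $(1-W(x))\II_{\{x>0\}}$.

On $(0,\infty)$, $2(1-W)$ is the distribution function of a random variable $\Xi_0$, and thus $H(z)=\frac12\IE\,\theta(z-\Xi_0)\leq\theta(z)/2$. The substitution $t=\sqrt{1-e^{-x}}$ gives
\[
\IE\,\Xi_0=\int_0^\infty(2W(x)-1)\dd x=\int_0^1\frac{2t}{(1+t)^2}\dd t=2\ln2-1.
\]
For $y\geq\pi$, the bound $\partial_x\theta\leq\theta/y$ and Jensen's inequality yield $H\geq\frac12e^{-(2\ln2-1)/\pi}\theta\geq0.442\,\theta$.
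\end{proof}

\begin{lem}
\label{lem:A}We have $\sum_{k\geq1}A_k\leq0.047$, and $\sum_{k\geq K}A_k\leq0.0303/K$ for all $K\geq2$.
\end{lem}

\begin{proof}
By \eqref{eq:Xi},
\[
A_k=\pi\,\IE\frac{4\pi k\,\Xi}{(\Xi^2+4\pi^2k^2)^2}\leq\frac{1+2\ln2}{4\pi^2k^3}\leq\frac{0.0605}{k^3}.
\]
Since $\sum_{k\geq K}k^{-3}\leq1/(2K(K-1))$, the second claim follows.

The numbers $A_k$ do not depend on $Y$. To prove the first claim, we may therefore take $Y$ to be the normalised sum of two independent signs. Then $\Phi(v)=\cos^2\sqrt v$, $s=1/3$, and $R(a)=\Gamma(3/2)/\Gamma(a+1/2)$. The measure $\rho$ is carried by the even rays, and every point of these rays is a boundary value of $F$. Thus $u$ vanishes on them, and \eqref{eq:dipole} is an equality. Integrating the identity in Lemma \ref{lem:H} gives
\[
I+\sum_{k\geq1}A_k\leq\int_{1/\alpha_1}^\infty\frac{\Phi(v)}{v^2}\dd v+\frac s4.
\]
By \eqref{eq:entropy}, $\sum_kA_k\leq R'(1)+1/12=1/12-\psi(3/2)<0.047$.
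\end{proof}

\subsection{Proof of Proposition \ref{prop:entropy}}

We prove a stronger estimate, which we will also need for the theorem.

\begin{prop}
\label{prop:key}We have
\[
\int_{1/\alpha_1}^\infty\Big(\Phi(v)_++\frac13\Phi(v)_-\Big)\frac{\textup dv}{v^2}\leq I.
\]
\end{prop}

\begin{proof}
The left hand side is $\int f\dd\rho$, where $f\coloneqq e^x$ on the even rays and $f\coloneqq e^x/3$ on the odd rays. Let $K$ be the smallest $k\in\IN$ for which there is a $v$ with $\nu(v)=2k$ and $\Phi(v)\geq1/5$. If there is no such $k$, let $K\coloneqq\infty$. By Lemma \ref{lem:H},
\[
V_K\coloneqq V+\sum_{k\geq K}D_k=W+H-\sum_{1\leq k<K}D_k.
\]
We claim that
\begin{equation}
V_K\geq f+c_K\theta\quad\rho\text{-almost everywhere},\qquad c_1\coloneqq0.442,\quad c_K\coloneqq0.275\text{ for }K\geq2.\label{eq:majorant}
\end{equation}
Given this, Lemma \ref{lem:identities} and \eqref{eq:dipole} yield
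\[
\int f\dd\rho\leq I+\sum_{k\geq K}A_k-c_K\frac s2.
\]
If $K=\infty$, the sum is empty and we are done. Otherwise, $s/2\geq1/(9K)$ by Lemma \ref{lem:size}. Since $0.442/9>0.047$ and $0.275/9>0.0303$, Lemma \ref{lem:A} gives the result.

It remains to prove \eqref{eq:majorant}. On the odd rays, $W=1/(1+\sqrt{1+e^{-x}})\geq e^x/3$. So $W\geq f$ on all rays, which settles $K=1$. For $K\geq2$, it suffices to show
\[
W-\sum_{1\leq k<K}D_k\geq f-\theta/6.
\]
We write $a\coloneqq x+\Xi\geq x$. Every kernel $\kappa(a,\cdot)$ in \eqref{eq:swap} has the sign of $a$, and $\kappa(|a|,y+2\pi k)\leq\kappa(|a|,y-2\pi k)$ for $k\geq1$. We distinguish three cases.
\begin{enumerate}
\item Let $z$ lie on an odd ray. By Lemma \ref{lem:series}, the absolute values of the kernels in \eqref{eq:swap} add up to at most $\frac12\tanh(|a|/2)$. Using \eqref{eq:theta}, we get
\[
W-\sum_{1\leq k<K}D_k\geq\frac14\Big(1-\tanh\frac{|x|}2\Big)\geq\frac{e^x}4\geq\frac{e^x}3-\frac\theta6.
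\]
\item Let $z\in C_{2j}$ with $j\geq K$. Then $W=f$, and by \eqref{eq:Xi} and \eqref{eq:theta},
\[
\sum_{1\leq k<K}D_k\leq\frac12\,\IE\,a_+\sum_{m\geq1}\frac1{(2\pi m)^2}\leq\frac{e^{x/2}}{6\pi}\leq\frac\theta{3\pi}.
\]
\item Let $z\in C_{2j}$ with $j<K$. By the choice of $K$, we may assume $x\leq-\ln5$. The absolute values of the kernels in \eqref{eq:swap} add up to at most $\sum_{m\neq0}\kappa(|a|,2\pi m)+\kappa(|a|,4\pi)$. By Lemma \ref{lem:series}, the right hand side of \eqref{eq:swap} is therefore at least the infimum over $0<t\leq|x|$ of
\[
\tau(t)\coloneqq\frac14-\frac14\coth\frac t2+\frac1{2t}-\frac{t}{2(t^2+16\pi^2)}=\frac{8\pi^2}{t(t^2+16\pi^2)}-\frac1{2(e^t-1)}.
\]
For $t\leq\ln5$, the bound $\coth(t/2)\leq2/t+t/6$ gives $\tau(t)\geq1/4-t/24-t/315>7/40$. For $t\geq\ln5$, the function $8\pi^2e^t/(t(t^2+16\pi^2))$ is increasing and exceeds $3/2$, while $e^t/(2(e^t-1))\leq5/8$. In both cases $\tau(t)\geq\frac78e^x$. Finally, \eqref{eq:theta} and $x\leq-\ln5$ imply $\theta\geq e^x$, so $\frac78e^x\geq f-\theta/8$.\qedhere
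\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:entropy}]
Statement 1 follows from \eqref{eq:entropy} and Proposition \ref{prop:key}. Jensen's inequality for the probability measure $Y^2\dd\IP$ then gives
\[
\IE|Y|^q\geq\exp\big((q/2-1)\,\IE\,Y^2\ln Y^2\big)\geq\Lambda^{q/2-1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We split the first integral in \eqref{eq:moment} at the point $v_*$ from Lemma \ref{lem:critical}. Let $\Psi\coloneqq-\Phi'\,\II_{[0,v_*]}$ and $\Delta\coloneqq(\Phi-\Phi(v_*))\II_{(v_*,\infty)}$. For $0<r<1$, we have $R(1+r)=R_0(r)+E(r)$, where
\[
R_0(r)\coloneqq\frac r{\Gamma(1-r)}\int_0^\infty\frac{1-\Psi(v)}{v^{1+r}}\dd v,\qquad E(r)\coloneqq\frac{r(1+r)}{\Gamma(1-r)}\int_0^\infty\frac{\Delta(v)}{v^{2+r}}\dd v.
\]
Define $\ell(r)$ by $R_0(r)=e^{-r\ell(r)}$. The monotonicity in the next lemma is proved by the classical sign change argument for moments of log-concave functions, which goes back to Berwald.

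\begin{lem}
\label{lem:ell}The function $\ell$ is non-decreasing. For $0<r<1$ and $0\leq\delta\leq1$, the number $\ell=\ell(r)$ satisfies
\begin{gather}
(1+r)s/2\leq\ell\leq-\ln(1-s)\leq\ln3,\label{eq:ell1}\\
\int_0^\infty\Big(\Delta_++\frac13\Delta_-\Big)\frac{\textup dv}{v^2}\leq\ell,\label{eq:ell2}\\
e^{r\ell}\int_0^\infty\Delta_-\cdot\Big(\frac v{9.6}\Big)^{-\delta}\frac{\textup dv}{v^2}\leq\frac{1.2\,e^{r/3}}{1+r}\,\ell.\label{eq:ell3}
\end{gather}
\end{lem}

\begin{proof}
The product formula for $Y^*$ shows that $\ln\Psi$ is concave, with value 0 and slope $-(1-s)$ at 0. For $c\coloneqq e^{-\ell(r)}$, we have
\[
\int_0^\infty\big(\Psi(v)-e^{-cv}\big)v^{-1-r}\dd v=0.
\]
So the integrand changes sign exactly once, from positive to negative, at some point $v_0$. This forces $c\geq1-s$. For $r<r'<1$, multiplying the integrand by $v^{r-r'}-v_0^{r-r'}$ makes it non-negative. Hence $R_0(r')\leq c^{r'}$, that is, $\ell(r')\geq\ell(r)$.

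With $\tilde\Phi(v)\coloneqq\Phi(\min\{v,v_*\})\leq\Phi_0(v)$, an integration by parts gives
\begin{equation}
R_0(r)=1+\frac{r(1+r)}{\Gamma(1-r)}\int_0^\infty\frac{\tilde\Phi(v)-e^{-v}}{v^{2+r}}\dd v.\label{eq:R0}
\end{equation}
We insert the bound \eqref{eq:first} and evaluate a beta integral to obtain $R_0(r)\leq s^r\,\Gamma(1/s)/\Gamma(1/s-r)$. Since $\psi(t)\leq\ln t-1/(2t)$,
\[
r\ell\geq\int_0^r\big(\ln(1/s)-\psi(1/s-t)\big)\dd t\geq\int_0^r\Big(st+\frac s2\Big)\dd t=\frac{r(1+r)s}2.
\]
This completes the proof of \eqref{eq:ell1}.

Letting $r\searrow0$ in \eqref{eq:R0} shows $\ell(0+)\geq I+|\Phi(v_*)|/v_*$. On $(v_*,\infty)$, we have $\Delta_+\leq\Phi_++|\Phi(v_*)|$ and $\Delta_-\leq\Phi_-$. So \eqref{eq:ell2} follows from Proposition \ref{prop:key}.

By Lemma \ref{lem:critical}, $\Delta(v)<0$ implies $\nu(v)\geq3$. Lemma \ref{lem:size} then gives $\Delta_-\leq\min\{1,(\bar sv/2)^6\}$, and therefore
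\[
\int_0^\infty\frac{\Delta_-}{v^2}\dd v\leq0.6\,\bar s,\qquad\int_0^\infty\frac{\Delta_-}{v^3}\dd v\leq\frac{3\bar s^2}{16}\leq\frac{0.6\,\bar s}{9.6}.
\]
By H\"older's inequality, the integral in \eqref{eq:ell3} is at most $0.6\,\bar s$. Let $\ell_0\coloneqq(1+r)\bar s/2\leq1/3$. The log-concave function $te^{-rt}$ is at least $\ell_0e^{-r/3}$ at both $t=\ell_0$ and $t=\ln3$, and hence at $t=\ell$. This proves \eqref{eq:ell3}.
\end{proof}

\begin{prop}
\label{prop:base}The function $a\mapsto R(a)^{1/a}$ is non-increasing on $[1,2]$.
\end{prop}

\begin{proof}
Fix $0<r<1$ and write $\ell=\ell(r)$. We must show $(1+r)R'\leq R\ln R$ at the point $1+r$. Monotonicity of $\ell$ gives $R_0'\leq-\ell R_0$, and convexity of $t\ln t$ gives $R\ln R\geq-r\ell R_0+(1-r\ell)E$. Thus
\[
(1+r)R'-R\ln R\leq-\ell e^{-r\ell}+(1+r)E'-(1-r\ell)E=e^{-r\ell}\Big(\int_{v_*}^\infty\Delta(v)L(v)\frac{\textup dv}{v^2}-\ell\Big),
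\]
where
\[
L(v)\coloneqq\frac{(1+r)^2e^{r\ell}}{\Gamma(1-r)\,v^r}\Big[1+r\psi(1-r)-r\ln v+\frac{r^2\ell}{1+r}\Big].
\]
We will show that the integral is at most $\ell$.

We first bound $L$ from above. For $v\geq v_*$, Lemma \ref{lem:critical} and \eqref{eq:ell1} give $\ln v\geq0.693$ and $\ln v-\ell\geq\ln(\pi^2/8)\geq0.21$. Hence
\[
\ln v-\frac{r\ell}{1+r}\geq\frac{0.693+0.21r}{1+r}\geq0.693-0.483r.
\]
Together with Lemma \ref{lem:gamma}, this yields
\[
L(v)\leq U(r)\coloneqq(1+r)^2e^{-0.78r-0.82r^2}\big(1-1.27r-1.16r^2\big)_+.
\]
The function $U$ is non-increasing, since its logarithmic derivative is at most $2-0.78-1.27$ where $U>0$. We have
\[
U(0)=1,\qquad U(0.3)<0.65,\qquad U(0.4)<0.4,\qquad U(0.55)=0.
\]

Next we bound $L$ from below. Applying $t\leq e^{t-1}$ to the negative of the square bracket gives
\[
-L(v)\leq Q(r)\,e^{r\ell/(1+r)},\qquad Q(r)\coloneqq\frac{(1+r)^2e^{-2-r\psi(1-r)}}{\Gamma(1-r)}.
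\]
Put $Q_1(r)\coloneqq1.2\,e^{r/3}Q(r)/(1+r)$. The derivative of $-r\psi(1-r)-\ln\Gamma(1-r)$ is $r\psi'(1-r)>0$, so $Q$ and $Q_1$ are increasing. The values in Lemma \ref{lem:gamma} give
\[
Q(0.3)<0.255,\qquad Q_1(0.4)<0.33,\qquad Q_1(0.55)<0.53.
\]
\begin{enumerate}
\item Let $r\leq0.3$. Then $L\leq1$ and $-L\leq0.255\cdot3^{3/13}<1/3$. By \eqref{eq:ell2}, the integral is at most $\ell$.
\item Let $0.3\leq r\leq0.55$. By \eqref{eq:ell2} and by \eqref{eq:ell3} with $\delta=0$, the integral is at most $(U(r)+Q_1(r))\,\ell$. The factor is less than $0.65+0.33$ for $r\leq0.4$, and less than $0.4+0.53$ for $r\geq0.4$.
\item Let $r\geq0.55$. Then $L\leq0$, so only $\Delta_-$ contributes positively. Set $B\coloneqq\max\{1,\,r\ln9.6-1-r\psi(1-r)\}$. The negative of the square bracket is at most $B+r\ln(v/9.6)\leq B(v/9.6)^{r/B}$. By \eqref{eq:ell3} with $\delta=r(1-1/B)$, the integral is at most
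\[
1.2\,(1+r)\Big(\frac{e^{1/3}}{9.6}\Big)^r\,\frac{(1-r)B}{\Gamma(2-r)}\,\ell.
\]
The function $(1+r)(e^{1/3}/9.6)^r$ is decreasing, and it is less than $0.54$ at $r=0.55$. From $-\psi(1-r)\leq\gamma+1/(1-r)$, we obtain
\[
(1-r)B\leq\max\{1-r,\;2r-1+2.84\,r(1-r)\}<1.07.
\]
Since $\Gamma(2-r)>0.88$, the integral is at most $0.8\,\ell$.\qedhere
\end{enumerate}
\end{proof}

The last step raises the exponent by 2 at a time. For independent signs, the same recursion is used in \cite{BMNO}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\begin{enumerate}
\item We show by induction on $k\geq2$ that $a^{-1}\ln R(a)$ is non-increasing on $[1,k]$ for every variable of type $\mathcal L$. This property is invariant under scaling, and the case $k=2$ is Proposition \ref{prop:base}. Assume it holds for $k$. Then $a^{-1}\ln R^*(a)$ is non-increasing on $[1,k]$, and it is at most $\ln R^*(1)=\ln(1-s)\leq0$. Consequently,
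\[
\frac{\ln R(1+a)}{1+a}=\frac a{1+a}\cdot\frac{\ln R^*(a)}a
\]
is non-increasing in $a\in[1,k]$, which gives the claim for $k+1$.

The function $a^{-1}\ln R(a)$ is real analytic. So it is either strictly decreasing or constant on $[1,\infty)$. In the latter case, $1-s=R(2)=1$, and $Y$ is normal.
\item Apply statement 1 to $\varepsilon S$, which has the same absolute moments as $S$. For $N$ independent uniform signs, the moments of $S/\sqrt N$ converge to those of $G$, so the constant cannot be improved.
\item By rotation invariance, $\IE|Y_1|^p=c_{p,d}\,\IE|\boldsymbol Y|^p$, and the same holds for $\boldsymbol G$ with the same constant. The claim thus reduces to statement 1.\qedhere
\end{enumerate}
\end{proof}

\section{\label{sec:weights}Weights in a Two-Tier Voting System}

Consider a ferromagnetic model with $h=0$ whose voters are divided into $M$ groups. Let $S_\lambda$ be the sum of the votes in group $\lambda$, let $\sigma_\lambda^2\coloneqq\IE S_\lambda^2$, and let $\bar S\coloneqq\sum_\lambda S_\lambda$. The representative of group $\lambda$ casts the council vote $\chi_\lambda\coloneqq\operatorname{sgn}S_\lambda$. We break ties by independent fair coins.

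\begin{defn}
The \emph{democracy deficit} of the weights $w_1,\ldots,w_M$ is $\IE\big(\bar S-\sum_\lambda w_\lambda\chi_\lambda\big)^2$.
\end{defn}

For independent groups, the deficit is minimised by $w_\lambda=\IE|S_\lambda|$ (cf.\ \cite{BNT}). Proposition \ref{prop:entropy} gives
\begin{equation}
\sigma_\lambda/\sqrt\Lambda\leq\IE|S_\lambda|\leq\sigma_\lambda\label{eq:weight}
\end{equation}
on every network, including at the critical temperature. For interacting Curie-Weiss groups, Kirsch and Toth \cite{KT} studied the optimal weights in the large population limit away from the critical regime. The next theorem holds in all regimes and for finite populations. Its weights depend only on the second moment of each group's own margin.

\begin{thm}
Let the couplings inside each group be arbitrary non-negative numbers, and suppose that the coupling between voters of different groups depends only on the two groups. Then the weights $w_\lambda\coloneqq\sigma_\lambda/\sqrt\Lambda$ satisfy
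\[
\IE\Big(\bar S-\sum_{\lambda=1}^Mw_\lambda\chi_\lambda\Big)^2\leq\Big(1-\frac1\Lambda\Big)\IE\bar S^2<0.518\;\IE\bar S^2.
\]
\end{thm}

\begin{proof}
Let $Z_\lambda\coloneqq S_\lambda-w_\lambda\chi_\lambda$. It is enough to show $\IE Z_\lambda Z_\mu\leq(1-1/\Lambda)\,\IE S_\lambda S_\mu$ for all $\lambda,\mu$. For $\lambda=\mu$, \eqref{eq:weight} gives
\[
\IE Z_\lambda^2=\sigma_\lambda^2-2w_\lambda\IE|S_\lambda|+w_\lambda^2\leq\sigma_\lambda^2-w_\lambda^2.
\]
Let $\lambda\neq\mu$ and $A\coloneqq|S_\lambda|$. Given the votes of group $\lambda$, the other voters form a ferromagnetic model whose field is $S_\lambda$ times a fixed non-negative vector. Let $f(t)$ and $k(t)$ be the means of $S_\mu$ and $\chi_\mu$ when the field is $t$ times that vector. Both functions are odd. By Theorem \ref{thm:GHS}, both are non-decreasing, and $f(t)/t$ is non-increasing for $t>0$. Chebyshev's association inequality and \eqref{eq:weight} give
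\[
\IE Z_\lambda\chi_\mu=\IE\,Ak(A)-w_\lambda\IE\,k(A)\geq0.
\]
The same inequality for the measure $A\dd\IP/\IE A$ and the functions $t$ and $f(t)/t$ gives
\[
\IE\chi_\lambda S_\mu=\IE f(A)\geq\frac{\IE A}{\sigma_\lambda^2}\,\IE\,Af(A)\geq\frac{w_\lambda}{\sigma_\lambda^2}\,\IE S_\lambda S_\mu.
\]
Hence $\IE Z_\lambda Z_\mu\leq\IE Z_\lambda S_\mu\leq(1-w_\lambda^2/\sigma_\lambda^2)\,\IE S_\lambda S_\mu$.
\end{proof}

\begin{rem}
No choice of weights can guarantee a factor below $1/2$, as a single group of two independent voters shows. If $T_\lambda$ is the sample mean of $S_\lambda^2$, which is the statistic used in \cite{BNT}, then $\sqrt{T_\lambda/\Lambda}$ is a consistent estimator of $w_\lambda$. It is defined for every sample and requires neither a partition function nor a decision about the regime.
\end{rem}

\appendix
\section*{Appendix}

We state here the known results used above.

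\begin{thm}[Lee-Yang, Newman]
\label{thm:LY}If $S$ is a voting margin of a ferromagnetic model and $\varepsilon$ is an independent uniform sign, then $\varepsilon S$ is of type $\mathcal L$. If $Y$ is of type $\mathcal L$, then
\[
\IE e^{zY}=e^{bz^2/2}\prod_j\big(1+\alpha_jz^2/2\big),\qquad\text{where }b,\alpha_j\geq0\text{ and }b+\sum_j\alpha_j=\IE Y^2.
\]
\end{thm}

\begin{proof}
See \cite{LY}, Proposition 2 in \cite{New1}, and Sections 2.2 and 2.4 in \cite{HNT}.
\end{proof}

\begin{thm}[FKG and GHS inequalities \cite{FKG,GHS}]
\label{thm:GHS}In a ferromagnetic model with field $th$, where $h\geq0$, the mean of every non-decreasing function of the spins is non-decreasing in $t$, and the mean of each spin is concave in $t\geq0$.
\end{thm}

\begin{thm}[Herglotz, Fatou, Harnack; see \cite{ABR}]
\label{thm:harmonic}A non-negative harmonic function $h$ on $\IH$ is the sum of $c\Im\zeta$, $c\geq0$, and the Poisson integral of a positive measure $m$ on $\IR$. On an open interval to which $h$ extends continuously, $m$ has density $h$. If $h$ is bounded, its almost everywhere defined boundary values are the density of $m$. We have
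\[
m(\{\xi\})=\lim_{\eta\searrow0}\pi\eta\,h(\xi+i\eta),\qquad|\nabla h(\zeta)|\leq h(\zeta)/\Im\zeta.
\]
If $\lim_{\eta\to\infty}\pi\eta\,h(i\eta)$ is finite, then $c=0$ and the limit equals $m(\IR)$.
\end{thm}

\begin{lem}
\label{lem:series}For $a\neq0$, $y\in\IR$, and complex $w\notin[1,\infty)$,
\[
\sum_{k\in\IZ}\kappa(a,y-2\pi k)=\Re\frac1{1-e^{-a-iy}}-\frac12,\qquad\IE\frac1{1-we^{-\Xi}}=\frac2{1+\sqrt{1-w}}.
\]
The first sum equals $\frac12\coth(a/2)$ for $y=0$ and $\frac12\tanh(a/2)$ for $y=\pi$.
\end{lem}

\begin{proof}
The first formula is the partial fraction expansion of $\coth$. The second is the generating function of the Catalan numbers, which are the numbers $4^n\,\IE e^{-n\Xi}$.
\end{proof}

\begin{lem}
\label{lem:gamma}For $0<r<1$,
\[
\ln\Gamma(1-r)\geq0.577r+0.82r^2,\qquad\psi(1-r)\leq-0.577-1.644r.
\]
Rounded to four decimals, $\psi(3/2)=0.0365$, $\min_{t>0}\Gamma(t)=0.8856$, and
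\[
\begin{array}{c|ccc}
t&0.7&0.6&0.45\\\hline
\Gamma(t)&1.2981&1.4892&1.9681\\
\psi(t)&-1.2200&-1.5406&-2.2335
\end{array}
\]
\end{lem}

\begin{proof}
The Taylor series $\ln\Gamma(1-r)=\gamma r+\pi^2r^2/12+\cdots$ has positive coefficients, which gives both inequalities. The values follow from the tables in Chapter 6 of \cite{AS} and the recurrences for $\Gamma$ and $\psi$.
\end{proof}

\end{document}
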